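# How Wide Must a Spike-Driven Head Be? An Integer Grothendieck Theorem for Score Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A count-decoded attention head multiplies two matrices of spike counts. Existing capacity bounds limit how many score matrices this can produce, without saying which ones. We ask for the least width $w(S)$ at which a head of latency $T$ produces a prescribed $s\times s$ integer matrix $S$ exactly. With the zero-point at $T/2$, the answer is governed by the *load* $\mu(S)=4\nu(S)/T^2$, where $\nu$ is Grothendieck's projective norm. We prove that $\mu\le w\le \mu+O(\sqrt{s\min\{\mu,s^2\}}+s\log s)$, and that this error term has the optimal order at every load above $s\log^2 s$. The largest gap between the integer problem and its convex relaxation is therefore $\Theta(s^{3/2})$. We also determine, up to constants, the width needed to realize all scores in $\{0,\dots,M\}$. For large $M$, a scalar zero-point saves a factor of order $\sqrt s$ over raw decoding, and vector shifts save only a further constant factor. For wide heads, the two-budget envelope overcounts raw traces by a factor $\Theta(\sqrt s)$ per entry. Finally, for any number of tokens, width and load agree up to a constant once the load exceeds $\operatorname{rank}(S)^{2+\varepsilon}+\operatorname{rank}(S)\log 2T$.

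## 1 Introduction

Spike-driven Transformers compute attention from binary events (Zhou et al., 2023; Yao et al., 2023). After $T$ steps and count decoding, each query or key coordinate lies in $\{0,\dots,T\}$. A real-valued head can produce any $s\times s$ score matrix as soon as its width reaches $s$. A spiking head has neither arbitrarily large nor arbitrarily fine coordinates, so rank does not describe what it can compute.

Anonymous (2026) studies this restriction by counting. That work bounds the number of score traces by the smaller of a branch budget and a score budget, and it compares raw decoding with recovery by scalar zero-points and by vector shifts. It also observes that some arrays respect both budgets and are still unrealizable. At $s=d=2$ and $T=1$, only 45 of the 81 admissible arrays occur, because the entries share their operands. The obstruction is exhibited there by enumeration. We ask for its general form: **which score traces can a spike-driven head realize, and how wide must it be to realize a given one?**

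One obstruction is immediate. Each coordinate of the head contributes a rank-one matrix with bounded entries, so the width is at least a multiple of the projective norm of $S$. We call this lower bound the load $\mu(S)$. It allows fractional coordinates and ignores the integrality of spike counts. Our main result shows that it is nevertheless accurate, and determines by how much it can fail. For $n\ge s\log^2 s$, uniformly in $T$,

$$\max\{w(S):\mu(S)\le n\}=n+\Theta\Big(\sqrt{s\min\{n,s^2\}}\Big).$$

The contributions are as follows.

- **Exact synthesis with an optimal second-order term.** Every integer matrix is realized at a width close to its load (Theorem 1). A construction on a face of the Bell polytope shows that the excess cannot be reduced (Theorem 2).
- **The value of recovery and the slack in the envelope.** We find the universal width for all three recovery rules and all $s,M,T$ (Theorem 3), and we count the traces of wide heads (Corollary 2).
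- **A bound independent of the number of tokens.** At the cost of a constant factor, the additive term can be made to depend only on the rank and the latency (Theorem 4).

## 2 Related Work

**Expressivity of attention.** The rank bottleneck of real-valued heads was analyzed by Bhojanapalli et al. (2020), and the role of numerical precision by Chakrabarti et al. (2026). Theory for spiking models treats input regions (Nguyen et al., 2025), approximation (Guo et al., 2026), and trace counts (Anonymous, 2026). We use the interface and the recovery maps of the last paper.

**Approximate sign decompositions.** The unit ball of $\nu$ is the Bell polytope of classical correlation matrices. Grothendieck's theorem compares $\nu$ with the factorization norm $\gamma_2$ (Pisier, 2012; Linial et al., 2007). Approximation by a few rank-one terms is the subject of cut decompositions (Frieze & Kannan, 1999; Riasanovsky & El Kazdadi, 2024), and of Maurey's sampling method and its refinements (Reis & Rothvoss, 2022). These results leave an error and allow real scale factors. Real weights also appear in the exact factorization of Tropp (2015). Carathéodory's theorem gives an exact decomposition with $\mu+s^2$ terms if the bounded factors may be real. We reduce the excess to $O(s^{3/2})$ using spike counts only, and prove that this is optimal even for real factors.

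**Exact integer decompositions.** The closest result we know is due to Hambardzumyan et al. (2025), who write a Boolean matrix of rank $r$ as a signed sum of $O(r\log r)$ rectangles. For entries bounded by $M$, their argument gives $O(Mr\log 2rM)$ rectangles. Theorem 4 gives $O_\varepsilon(M\sqrt r+r^{2+\varepsilon})$, which is optimal for $M\ge r^{3/2+\varepsilon}$. It does not improve the Boolean case.

**Borrowed techniques.** Our synthesis combines Kashin representations (Kashin, 1977; Lyubarskii & Vershynin, 2010) with discrepancy rounding. Its $s\log s$ term parallels the detecting matrices of Lindström (1965). Corollary A.1 is an integer form of the dual of Littlewood's $4/3$ inequality, and its row–column splitting is classical (see Blei, 2001). Lemma A.3 is a robust relative of Odlyzko's (1988) theorem on sign vectors in random subspaces, proved through a weak form of the theorem of Friedgut et al. (2002). The connection between Kashin splittings and Grothendieck's theorem, used in Lemma A.6, is also classical.

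## 3 Preliminaries

Throughout, $s\ge2$ and $T\ge1$ are integers and logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a matrix, $\|\cdot\|_p$ is the entrywise norm, $\|\cdot\|_{\rm op}$ the operator norm, and $\|\cdot\|_*$ the nuclear norm. An all-ones matrix is written $J$.

**Score traces and recovery.** A head of width $d$ assigns count matrices $Q,K\in\{0,\dots,T\}^{s\times d}$ to $s$ tokens. Its trace under shifts $c_q,c_k\in\mathbb R^d$ is

$$S_{ij}=\langle Q_i+c_q,\;K_j+c_k\rangle .\tag{1}$$

*Raw* decoding has $c_q=c_k=0$. *Scalar* recovery uses constant shift vectors, and *vector* recovery allows any shifts. The *centered* head subtracts $T/2$ from every count.

We admit all assignments $Q,K$. LIF branches acting on one-hot token tags realize all of them (Anonymous, 2026, Corollary A.12). Our width lower bounds also hold for any more restricted family of branches.

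**Two norms.** Define

$$\nu(S)=\min\Big\{\sum_a\lambda_a:\ S=\sum_a\lambda_ax_ay_a^\top,\ \lambda_a\ge0,\ x_a,y_a\text{ sign vectors}\Big\}.$$

By convexity, $\nu(xy^\top)\le\|x\|_\infty\|y\|_\infty$. Let $\gamma_2(S)$ be the least $\gamma$ such that $S_{ij}=\langle x_i,y_j\rangle$ for Euclidean vectors of length at most $\sqrt\gamma$. Both are norms, and $\|S\|_\infty\le\gamma_2(S)\le\nu(S)$. Grothendieck's theorem gives $\nu\le1.79\,\gamma_2$. Also $\gamma_2(S)\le\sqrt{\operatorname{rank}S}\,\|S\|_\infty$ (Linial et al., 2007).

**Recalled results.** We use five standard facts.

**(F1) Rounding** (Spencer, 1985; Lovász et al., 1986). There is an absolute integer $\kappa\ge1$ with the following property. For $A\in[-1,1]^{b\times N}$ and $v\in\mathbb R^N$, each coordinate of $v$ can be rounded to its floor or ceiling so that the result $v'$ has $\|A(v-v')\|_\infty\le\kappa\sqrt b$.

**(F2) Random signs** (Ledoux & Talagrand, 1991). Let $\xi,\xi_1,\dots,\xi_p$ be independent and uniform on $\{\pm1\}^k$. Khintchine's inequalities give $\mathbb E|\langle\xi,\alpha\rangle|\ge\|\alpha\|_2/\sqrt3$ and $\mathbb E|\langle\xi,\alpha\rangle|^7\le C\|\alpha\|_2^7$. For 1-Lipschitz $\varphi$, symmetrization and contraction give

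$$\mathbb E\sup_{\|\alpha\|_2\le R}\ \sum_{i=1}^p\big(\mathbb E\varphi(\langle\xi,\alpha\rangle)-\varphi(\langle\xi_i,\alpha\rangle)\big)\le2R\sqrt{pk}.$$

**(F3) Operator norms** (Vershynin, 2018). A $p\times k$ matrix of independent signs or standard Gaussians has operator norm above $C(\sqrt p+\sqrt k+t)$ with probability at most $2e^{-t^2}$.

**(F4) Urysohn's inequality** (Artstein-Avidan et al., 2015). If $\mathcal K\subset\mathbb R^N$ is compact and convex and $G$ is standard Gaussian, then $\operatorname{vol}(\mathcal K)^{1/N}\le \frac CN\,\mathbb E\sup_{x\in\mathcal K}\langle G,x\rangle$.

**(F5) Kashin's theorem** (Kashin, 1977; Artstein-Avidan et al., 2015). With probability greater than $1/2$, a uniformly random $2r$-dimensional subspace of $\mathbb R^{3r}$ satisfies $\|z\|_1\ge c\sqrt r\|z\|_2$ for all of its vectors $z$.

## 4 Theory: From Convex Load to Exact Score Traces

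This section states the results and explains their mechanisms. Complete proofs are in Appendix A.

### 4.1 Width and load

**Definition 1 (Spike width and load).** For an integer matrix $S$, let $w(S)$ be the least width of a centered head with trace $S$. Put

$$\mu(S)=\frac{4\nu(S)}{T^2},\qquad \Lambda=s+\frac{s\log s}{\log 2T}.$$

Let $\rho(S)$ be the least inner dimension of a factorization $S=UV^\top$ with entries in $\{-T,\dots,T\}$.

The auxiliary quantity $\rho$ is convenient because it is subadditive and is unchanged by transposition or by padding with zeros.

**Proposition 1 (Conversions).** *We have $\mu(S)\le w(S)\le4\rho(S)$. For every integer $n\ge\rho(S)$, the matrix $S+nT^2J$ is a raw trace of width $5n$.*

### 4.2 Exact synthesis near the load

**Theorem 1 (Integer Grothendieck theorem).** *Every $S\in\mathbb Z^{s\times s}$ satisfies*

$$\mu(S)\le w(S)\le\mu(S)+C\Big(\sqrt{s\min\{\mu(S),s^2\}}+\Lambda\Big).\tag{2}$$

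In particular, $w(S)=(1+o(1))\mu(S)$ whenever $\mu(S)/\Lambda\to\infty$. In that range, the semidefinite program for $\gamma_2$ determines the width within a factor $1.79+o(1)$.

The proof rounds an optimal fractional decomposition. The remainder is an integer matrix, which we split into a part with short rows and a part with short columns. Each part is then realized exactly by sign frames of decreasing block size, with every level dividing the remaining error by $2T$.

### 4.3 Optimality of the second-order term

**Theorem 2 (Sharpness).** *There are absolute constants $c,s_0>0$ such that, for all $s\ge s_0$, $T\ge1$ and $n\ge s\log s$, some $S\in\mathbb Z^{s\times s}$ has*

$$\mu(S)\le n,\qquad w(S)\ge n+c\sqrt{s\min\{n,s^2\}}.\tag{3}$$

*The lower bound persists if queries and keys may take arbitrary real values in $[-T/2,T/2]$.*

**Corollary 1 (Integrality gap).** *For $s\ge s_0$ and $n\ge s\log^2s$, uniformly in $T$,*

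$$\max_{\mu(S)\le n}w(S)=n+\Theta\Big(\sqrt{s\min\{n,s^2\}}\Big),\qquad \sup_S\big(w(S)-\mu(S)\big)=\Theta(s^{3/2}).$$

The matrix in Theorem 2 has a $2\times2$ block structure. Its diagonal blocks force every nearly optimal factorization to use vectors that are, on average, close to a fixed list of codewords. Products of exact codewords generate a sparse lattice in the off-diagonal block. A volume argument places that block too far from the lattice to be repaired cheaply.

### 4.4 What recovery buys

For an integer $M\ge1$, let $d_{\rm raw}$, $d_{\rm sc}$ and $d_{\rm vec}$ be the least $d$ such that every $S\in\{0,\dots,M\}^{s\times s}$ is a trace of width at most $d$ under raw, scalar and vector recovery, respectively. The shifts may be real and may depend on $S$.

**Theorem 3 (Universal widths).** *Uniformly in $s$, $M$ and $T$,*

$$d_{\rm raw}=\Theta\Big(s+\frac{Ms}{T^2}\Big),\qquad d_{\rm sc},\,d_{\rm vec}=\Theta\Big(s+\frac{s\log M}{\log2T}+\frac{M\sqrt s}{T^2}\Big).\tag{4}$$

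*The second order of magnitude is attained by the fixed zero-point $T/2$.*

The three terms in the second estimate come from rank, from the branch budget, and from the load. Vector recovery separates exponentially many more operand pairs than scalar recovery as the width grows (Anonymous, 2026, Corollary A.2). For universal width, however, the two rules are equivalent up to a constant.

Theorem 3 also explains the term $\Lambda$ in (2). For $M=\lceil\sqrt s\rceil$, all the matrices in question have load $O(s/T^2)$, and some have width $\Omega(\Lambda)$.

**Corollary 2 (Trace count).** *Let $D^{\rm real}$ be the number of raw $s\times s$ traces of width $d$. If $d\ge C\Lambda$, then*

$$(D^{\rm real})^{1/s^2}=\Theta\big(dT^2/\sqrt s\big).\tag{5}$$

*For one region and full count alphabets, the two-budget envelope in this range has $(D^{\rm cap})^{1/s^2}=\Theta(dT^2)$. Hence*

$$\frac{\log D^{\rm real}}{\log D^{\rm cap}}=1-\frac{\log s+O(1)}{2\log(dT^2)}.$$

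Anonymous (2026) reports a median of $0.855$ for this ratio on small enumerated models. For fixed $T$ and $d=\lceil C\Lambda\rceil$, it tends to $1/2$ as $s\to\infty$.

### 4.5 Arbitrarily many tokens

A shared branch may expose exponentially many states. The table of scores between all exposed queries and keys is then very large, although its rank is small. The next bound applies to such tables.

**Theorem 4 (Token-independent synthesis).** *For every $\varepsilon>0$, every integer matrix $S$ of rank $r\ge1$, of any size and shape, satisfies*

$$\max\{r,\mu(S)\}\le w(S)\le C_\varepsilon\big(\mu(S)+r^{2+\varepsilon}+r\log2T\big).\tag{6}$$

The proof rounds a real factorization with small entries and subtracts the result. The remainder is again an integer matrix. Its rank has grown by at most a factor of four, while the ratio $\gamma_2/r$ has fallen to about its square root.

## 5 Exact Finite Examples

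The following widths can be checked by hand. We take $T=2$, so the centered alphabet is $\{-1,0,1\}$ and $\mu=\nu$. Let $s=4^j$ with $j\ge1$, and let $H_s$ be the Sylvester–Hadamard matrix.

**Equal alphabets and ranks, different widths.** Let $B=J-2I$ have order four, and compare

$$S_1=s(J-2I_s),\qquad S_2=sB^{\otimes j}.$$

Both have full rank and use only the scores $\pm s$. Since $H_sH_s^\top=sI$, we have $w(S_1)\le3s$.

The matrix $BH_4/2$ has sign entries, and $(BH_4/2)H_4^\top=2B$. Taking tensor powers and then $\sqrt s$ copies gives $w(S_2)\le s^{3/2}$. Conversely, $\langle B^{\otimes j},S_2\rangle=s^3$, and each coordinate of a head contributes at most $s^{3/2}$ to this inner product. Thus $w(S_2)=\mu(S_2)=s^{3/2}$.

**One zero-point.** For $S=sI$, the centered width is exactly $s$. The raw width is exactly $s^2/4$, because a nonnegative rank-one summand of a diagonal matrix has at most one nonzero entry.

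## 6 Conclusion

For wide heads, compatibility among scores is governed by one norm. The load gives the least width up to an additive term whose worst-case order we determine. The same synthesis gives the value of each recovery rule and the slack in the two-budget envelope.

Theorems 1–3 are informative when the width is at least of the order of the token count, and their constants are not optimized. Theorem 4 has no restriction on the token count, but we do not know whether its additive term can be lowered from $r^{2+\varepsilon}$ to $r^{1+\varepsilon}$.

## A Complete Proofs

Appendix A.1 proves the conversions. Appendices A.2 and A.3 prove Theorems 1 and 2, which together give Corollary 1. Appendix A.4 treats universal widths and trace counts, and Appendix A.5 proves Theorem 4.

### A.1 Conversions

*Proof of Proposition 1.* A centered coordinate contributes a matrix of $\nu$-norm at most $T^2/4$, so $\mu\le w$.

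Every integer in $[-T,T]$ is a sum of two centered counts. Splitting both factors in this way gives $w\le4\rho$.

For integers $u,v\in[-T,T]$ with positive and negative parts $u^\pm,v^\pm$,

$$uv+T^2=u^+v^++u^-v^-+u^+(T-v^-)+u^-(T-v^+)+(T-|u|)T.$$

Every factor on the right is a count depending on only one of $u,v$. Pad a factorization of $S$ to $n$ columns and apply this identity to each column. □

**Lemma A.1 (Splitting large entries).** If $F,G$ are integer matrices with $p$ columns, $\|F\|_\infty\le a$ and $\|G\|_\infty\le b$, then $\rho(FG^\top)\le p\lceil a/T\rceil\lceil b/T\rceil$.

*Proof.* Write $F$ and $G$ as sums of $\lceil a/T\rceil$ and $\lceil b/T\rceil$ integer matrices with entries in $[-T,T]$, and expand. □

### A.2 Exact synthesis

**Lemma A.2 (Sign frames).** For each $b\ge1$ there is $A_b\in\{\pm1\}^{b\times16b}$ such that every $x\in\mathbb R^b$ equals $A_bv$ for some $v$ with $\|v\|_\infty\le\|x\|_2/b$. Consequently $\nu(R)\le16\sqrt b\,\|R\|_\infty$ for every $R\in\mathbb R^{b\times b}$.

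*Proof.* Apply (F2) with $\varphi=|\cdot|$. Some choice of $16b$ sign columns satisfies

$$\|A_b^\top\alpha\|_1\ge16b/\sqrt3-8b\ge b$$

for all unit vectors $\alpha$. The left side is the support function of $A_b[-1,1]^{16b}$, so this set contains the Euclidean ball of radius $b$.

Representing each column of $R$ in this way gives $16b$ rank-one terms, each of $\nu$-norm at most $\|R\|_\infty/\sqrt b$. □

**Proposition A.1 (Integer Kashin representation).** Let $R,M\ge1$. If $S\in\mathbb Z^{s\times s}$ has columns of length at most $R$ and $\|S\|_\infty\le M$, then

$$\rho(S)\le C\Big(\frac R{T^2}+s+\frac{s\log\min\{M,s\}}{\log2T}\Big).$$

*Proof.* **One level.** Let $Y$ be an integer matrix with $b$ rows and with columns of length at most $jbT^2$, where $j\ge1$ is an integer. For each column $y$, write $y=TA_bv$ with $\|v\|_\infty\le jT$, and round $v$ by (F1). The rounded vector still has entries in $[-jT,jT]$. By Lemma A.1, we obtain an integer matrix $Y'$ with

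$$\rho(Y')\le16bj,\qquad\|Y-Y'\|_\infty\le\kappa T\sqrt b.\tag{7}$$

**Descent.** We claim that if $Y\in\mathbb Z^{s\times s}$ and $\|Y\|_\infty\le X$, where $1\le X\le4\kappa T^2\sqrt s$, then

$$\rho(Y)\le Cs\Big(1+\frac{\log X}{\log2T}\Big).\tag{8}$$

Suppose first that $X\le4\kappa T^2$. Division by $T$ gives $Y=(TI)Y_1+IY_0$ with integer matrices satisfying $\|Y_1\|_\infty\le4\kappa T$ and $\|Y_0\|_\infty\le T$. Hence $\rho(Y)\le(4\kappa+1)s$.

Otherwise put $b=\lceil(X/(4\kappa T^2))^2\rceil\le s$. Divide the rows into $\lceil s/b\rceil$ blocks of size $b$, padding the last with zeros. Within a block, columns have length at most $X\sqrt b\le4\kappa bT^2$. Apply (7) to each block with $j=4\kappa$. The total cost is at most $128\kappa s$. Since $\sqrt b\le X/(2\kappa T^2)$, the remainder has entries at most $X/(2T)$ in absolute value. Repeating until the first case applies proves (8).

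**Conclusion.** If $M\le\sqrt s$, apply (8) with $X=M$. Otherwise apply (7) with $b=s$ and $j=\lceil R/(sT^2)\rceil$, at cost at most $16(R/T^2+s)$. Then apply (8) to the remainder with $X=\kappa T\sqrt s$, and use $\log s\le2\log\min\{M,s\}$. □

**Corollary A.1 (Integer Littlewood inequality).** Every $S\in\mathbb Z^{s\times s}$ has $\rho(S)\le C(\|S\|_4/T^2+\Lambda)$.

*Proof.* Consider a submatrix with $a$ rows and $b\le a$ columns. By Cauchy–Schwarz, its squared entries sum to at most $\sqrt{ab}\,\|S\|_4^2\le a\|S\|_4^2$. One of its rows therefore has length at most $\|S\|_4$. If $b>a$, the same holds for one of its columns.

Starting from $S$, repeatedly delete such a row or column of the remaining submatrix. Put the entries deleted with rows into $S_1$ and the others into $S_2$. Then $S=S_1+S_2$ is an integer decomposition in which the rows of $S_1$ and the columns of $S_2$ have length at most $\|S\|_4$. Apply Proposition A.1 to $S_1^\top$ and $S_2$. □

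*Proof of Theorem 1.* Write $\mu=\mu(S)$. A basic optimal solution of the linear program defining $\nu$ gives

$$S=T^2\sum_{a=1}^{s^2}\lambda_ax_ay_a^\top,\qquad\lambda_a\ge0,\qquad\sum_a\lambda_a=\mu/4.$$

Round the $\lambda_a$ independently to neighboring integers $\lambda'_a$ with $\mathbb E\lambda'_a=\lambda_a$. Put $S'=\sum_a\lambda'_a(Tx_a)(Ty_a)^\top$ and $\epsilon_a=\lambda'_a-\lambda_a$. Then $\rho(S')\le\sum_a\lambda_a'$, and

$$V:=\sum_a\mathbb E\epsilon_a^2\le\min\{\mu,s^2\}.$$

Each entry of $(S'-S)/T^2$ is a signed sum of the $\epsilon_a$, so its fourth moment is at most $3V^2+V$. By Markov's inequality, some outcome satisfies both

$$\Big|\sum_a\epsilon_a\Big|\le2\sqrt V,\qquad\|S-S'\|_4^4\le2T^8s^2(3V^2+V).$$

The matrix $S-S'$ is integral, so Corollary A.1 gives

$$\rho(S)\le\mu/4+2\sqrt V+C\big(\sqrt{s(V+1)}+\Lambda\big).$$

Proposition 1 now yields (2). □

### A.3 The integrality gap

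We first construct codewords such that any sign vector near their span is near one of them, up to sign. For $\alpha\in\mathbb R^k$, let $\Delta(\alpha)$ be the Euclidean distance from $\alpha$ to $\{\pm e_1,\dots,\pm e_k\}$.

**Lemma A.3 (Rigid sign matrices).** There is an absolute integer $L\ge1$ such that, for each $k\ge1$ and $p_0=Lk$, some $\Xi\in\{\pm1\}^{p_0\times k}$ satisfies:

1. $\|\Xi\|_{\rm op}\le C\sqrt{p_0}$;
2. $\|\Xi\alpha\|_1\ge p_0\|\alpha\|_2/2$ for all $\alpha$;
3. $\|\Xi\alpha-\sigma\|_1\ge cp_0\Delta(\alpha)$ whenever $\|\alpha\|_2\le3$ and $\sigma\in\{\pm1\}^{p_0}$.

*Proof.* Let $\varphi(y)=\big||y|-1\big|$, the distance from $y$ to $\{\pm1\}$. For $\|\alpha\|_2\le3$, put $Y=\langle\xi,\alpha\rangle$ and $F(\alpha)=\mathbb E\varphi(Y)$. We have $(Y^2-1)^2\le\varphi(Y)^{1/2}(|Y|+1)^{7/2}$. Cauchy–Schwarz and (F2) therefore give

$$(\|\alpha\|_2^2-1)^2+2(\|\alpha\|_2^4-\|\alpha\|_4^4)=\mathbb E(Y^2-1)^2\le C\sqrt{F(\alpha)}.$$

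Since $\|\alpha\|_4^4\le\|\alpha\|_\infty^2\|\alpha\|_2^2$, both $\|\alpha\|_2$ and $\|\alpha\|_\infty$ tend to $1$ as $F(\alpha)\to0$, uniformly in $k$. Also $\Delta(\alpha)^2=\|\alpha\|_2^2-2\|\alpha\|_\infty+1$. Thus for each $\eta>0$ there is $\theta>0$, independent of $k$, such that $\Delta(\alpha)\ge\eta$ implies $F(\alpha)\ge\theta$.

Take $\Xi$ uniformly at random. By (F3), there is $C_0$, independent of $L$, such that $\|\Xi\|_{\rm op}\le C_0\sqrt{p_0}$ with probability at least $3/4$. Fix $\eta=1/(4C_0^2)$ and the corresponding $\theta$.

The supremum in (F2) is nonnegative, so Markov's inequality applies to it. For a large enough constant $L$, property 2 holds with probability at least $3/4$, and so does the statement

$$\sum_i\varphi((\Xi\alpha)_i)\ge p_0\big(F(\alpha)-\theta/2\big)\quad\text{for all }\|\alpha\|_2\le3.$$

Fix a matrix for which all three events occur. If $\Delta(\alpha)\ge\eta$, the last sum is at least $p_0\theta/2\ge p_0\theta\Delta(\alpha)/8$.

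Otherwise write $\alpha=\pm e_a+\beta$ with $\|\beta\|_2=\Delta(\alpha)<\eta$. For every real $t$ we have $\varphi(\pm1+t)\ge|t|-t^2$. Hence the sum is at least

$$\|\Xi\beta\|_1-\|\Xi\beta\|_2^2\ge p_0\Delta(\alpha)\big(\tfrac12-C_0^2\eta\big)=p_0\Delta(\alpha)/4.$$

Both cases give property 3. □

Now let $k$ be a power of two, and identify $[k]$ with a vector space over $\mathbb F_2$. Let $H_{ia}=(-1)^{i\cdot a}$, so that $H=H^\top$ and $H^2=kI$. Stack $H$ above $\Xi$ to obtain a sign matrix $X$ with $p=(L+1)k$ rows. Denote its columns by $x_a$, and let $P$ be the orthogonal projection onto their span.

**Lemma A.4 (Stability).** For $u,v\in[-1,1]^p$, the deficit $\delta=p-u^\top Pv$ is nonnegative. Each of $u$ and $v$ is within $\ell_1$-distance $C\delta$ of a vector of the form $\pm x_a$.

*Proof.* Since $u^\top Pv\le(\|Pu\|_2^2+p)/2$,

$$2\delta\ge(p-\|u\|_2^2)+\|u-Pu\|_2^2\ge0.$$

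Let $\sigma$ be a sign vector nearest to $u$. Then $\|u-\sigma\|_2^2\le\|u-\sigma\|_1\le p-\|u\|_2^2$. It follows that $\|u-\sigma\|_1\le2\delta$ and $\|\sigma-Pu\|_2^2\le4\delta$.

Write $Pu=X\alpha$. Property 2 and $\|X\alpha\|_2\le\sqrt{2p_0}$ give $\|\alpha\|_2\le3$. Property 3 and Cauchy–Schwarz then give $\Delta(\alpha)\le C\sqrt{\delta/k}$. Since $\|X\|_{\rm op}\le C\sqrt k$, some $x=\pm x_a$ has $\|Pu-x\|_2\le C\sqrt\delta$.

Both $\sigma$ and $x$ are sign vectors, so $\|\sigma-x\|_1=\frac12\|\sigma-x\|_2^2\le C\delta$. This proves the claim for $u$, and the claim for $v$ follows by symmetry. □

Let $\Gamma\subseteq[k]$ be a subspace with $h$ elements. Put

$$\Omega=\{(a,b):a+b\in\Gamma\},\qquad N=|\Omega|=kh.$$

Identify $\mathbb R^\Omega$ with the $k\times k$ matrices supported on $\Omega$. These are block diagonal, with one $h\times h$ block for each coset of $\Gamma$. Let $\pi$ be the coordinate projection onto $\mathbb R^\Omega$, and define

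$$\mathcal E(q)=\Big\{\pi\Big(\frac{HA}k+\frac{B^\top H}k+R\Big):\ \|A\|_1,\|B\|_1\le kq,\ \|R\|_*\le q\Big\}.$$

**Lemma A.5 (Small volume).** There is an absolute $\eta>0$ such that $\operatorname{vol}\mathcal E(\eta k\sqrt h)<1$ whenever $h\ge\frac12\log k$.

*Proof.* Put $q=\eta k\sqrt h$. For $b\in[k]$ and a character $\chi$ of $\Gamma$, consider the matrix with entries $h^{-1/2}\chi(a+b)$ at the positions $(a,b)$ with $a\in b+\Gamma$, and zeros elsewhere. These $N$ matrices form an orthonormal basis of $\mathbb R^\Omega$.

Each $\pi(He_ie_b^\top)$ is $\pm\sqrt h$ times a basis element. The coefficients of $\pi(HA/k)$ in this basis therefore have $\ell_1$-norm at most $q\sqrt h=\eta N$. Round them toward zero to multiples of $\eta$. This moves the matrix by Euclidean distance at most $\eta\sqrt N$, and there are at most $2^N\binom{2N}N\le8^N$ possible results. The same holds for $\pi(B^\top H/k)$ by transposition.

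Thus $\mathcal E(q)$ is covered by $64^N$ translates of

$$\mathcal K=\{W+\pi(R):\ W\in\mathbb R^\Omega,\ \|W\|_2\le2\eta\sqrt N,\ \|R\|_*\le q\}.$$

For a standard Gaussian $G\in\mathbb R^\Omega$, (F3) and a union bound over the blocks give $\mathbb E\|G\|_{\rm op}\le C(\sqrt h+\sqrt{\log k})\le C\sqrt h$. Hence

$$\mathbb E\sup_{Y\in\mathcal K}\langle G,Y\rangle\le2\eta N+Cq\sqrt h\le C\eta N.$$

By (F4), $\operatorname{vol}\mathcal E(q)\le(C\eta)^N$. Choose $\eta<1/C$. □

*Proof of Theorem 2.* **Parameters.** Let $k$ be the largest power of two with $2p=2(L+1)k\le s$. Let $h$ be the largest power of two not exceeding $\min\{k,n/(2k)\}$. Then

$$h\ge\tfrac12\log k,\qquad N\le n/2,\qquad k\sqrt h=\Theta\big(\sqrt{s\min\{n,s^2\}}\big).$$

It suffices to construct a $2p\times2p$ matrix, because padding with zeros preserves the load and cannot lower the width.

**The target.** By Lemma A.5, the image of $\mathcal E(\eta k\sqrt h)$ does not fill the torus $\mathbb R^\Omega/\mathbb Z^\Omega$. Choose $\lambda\in[0,1)^\Omega$ with

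$$\lambda\notin\mathbb Z^\Omega+\mathcal E(\eta k\sqrt h).\tag{9}$$

Put $g=32\sqrt s$. For large $s$ we have $N\le n-g-1$. We may therefore add a nonnegative integer to $\lambda_{00}$ so that $m:=\sum\lambda_{ab}$ lies in $[n-g-1,\,n-g]$. This preserves (9). Define

$$y_{ab}=\binom{x_a}{x_b}\in\{\pm1\}^{2p},\qquad S_0=\sum_{(a,b)\in\Omega}\lambda_{ab}\,y_{ab}y_{ab}^\top .$$

Let $S$ be an entrywise nearest integer matrix to $T^2S_0/4$. Then $4S/T^2=S_0+R_0$ with $\|R_0\|_\infty\le2$. Lemma A.2 gives $\nu(R_0)\le g$, so $\mu(S)\le m+g\le n$.

**Short factorizations are close to codewords.** Suppose that

$$4S/T^2=\sum_{t=1}^du_tv_t^\top,\qquad u_t,v_t\in[-1,1]^{2p}.\tag{10}$$

Put $q=\max\{d-n,0\}+2g+1$ and $\Theta=P\oplus P$. We have $\langle\Theta,S_0\rangle=2pm$ and $|\langle\Theta,R_0\rangle|\le2p\,\nu(R_0)\le 2pg$. Therefore

$$\sum_t(2p-u_t^\top\Theta v_t)\le2p(d-m+g)\le2pq.$$

Each summand is the sum of two deficits as in Lemma A.4, one for each half of the coordinates.

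Let $u'_t$ consist of the $k$ Hadamard coordinates in the first half of $u_t$. Let $v'_t$ consist of the $k$ Hadamard coordinates in the second half of $v_t$. Lemma A.4 gives signs $\sigma_t,\tau_t$ and indices $a_t,b_t$ such that

$$u'_t=\sigma_tHe_{a_t}+f_t,\qquad v'_t=\tau_tHe_{b_t}+f'_t,\qquad\sum_t\big(\|f_t\|_1+\|f'_t\|_1\big)\le Ckq.$$

The errors have entries in $[-2,2]$, so $\|f_t\|_2\|f'_t\|_2\le\|f_t\|_1+\|f'_t\|_1$.

**The off-diagonal block.** Restrict (10) to these rows and columns, and let $R_1$ be the corresponding block of $R_0$. This gives

$$H\lambda H+R_1=HZH+AH+HB^\top+\sum_tf_tf_t'^\top,$$

where

$$Z=\sum_t\sigma_t\tau_te_{a_t}e_{b_t}^\top,\qquad A=\sum_t\tau_tf_te_{b_t}^\top,\qquad B=\sum_t\sigma_tf'_te_{a_t}^\top .$$

The matrix $Z$ is integral, and $\|A\|_1,\|B\|_1\le Ckq$. Multiplying by $H/k$ on both sides yields

$$\lambda=Z+\frac{HA}k+\frac{B^\top H}k+R,\qquad R=\frac1{k^2}H\Big(\sum_tf_tf_t'^\top-R_1\Big)H.$$

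Since $H/\sqrt k$ is orthogonal and $q\ge\sqrt k$,

$$\|R\|_*\le\frac{Ckq+2k^{3/2}}k\le Cq.$$

Applying $\pi$ shows that $\lambda\in\mathbb Z^\Omega+\mathcal E(Cq)$. By (9), $Cq>\eta k\sqrt h$. Finally, $2g+1=O(\sqrt s)$ while $k=\Theta(s)$. For large $s$ we conclude that $d-n\ge ck\sqrt h$, which is (3). □

### A.4 Universal widths and trace counts

*Proof of Theorem 3.* **Raw decoding.** Division by $T$ gives $S=(TI)S_1+IS_0$, where $S_0$ is a count matrix and $S_1$ is a sum of $\lceil M/T^2\rceil$ count matrices. Hence $d_{\rm raw}\le s(1+\lceil M/T^2\rceil)$.

In a raw factorization of $MI$, each rank-one term is nonnegative and so vanishes off the diagonal. It has at most one nonzero entry, of size at most $T^2$. Hence $d_{\rm raw}\ge s\lceil M/T^2\rceil$.

**Recovery, upper bound.** Clearly $d_{\rm vec}\le d_{\rm sc}$. Apply Proposition A.1 with $R=M\sqrt s$, and then Proposition 1.

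**Recovery, lower bound.** Put $d=d_{\rm vec}$ and $s'=s-1$. Extend any $S'\in\{0,\dots,M\}^{s'\times s'}$ to a matrix $S$ by adding a zero last row and column. In any representation (1), the shifts cancel from

$$S'_{ij}=S_{ij}-S_{is}-S_{sj}+S_{ss}=\langle Q_i-Q_s,\;K_j-K_s\rangle .$$

Thus $\rho(S')\le d$ for every such $S'$. Three bounds follow.

- Taking $S'=I$ gives $d\ge s'$.
- Counting factorizations gives $(2T+1)^{2s'd}\ge(M+1)^{s'^2}$, so $d\ge cs\log M/\log2T$.
- Let $k$ be the largest power of two with $k\le s'$, and let $S'$ contain the block $M(J+H)/2$ of order $k$. Its inner product with $H$ is at least $Mk^2/2$. Each term of the factorization contributes at most $T^2k^{3/2}$, so $d\ge M\sqrt k/(2T^2)$.

Together these prove (4). □

*Proof of Corollary 2.* Put $M=\lfloor cdT^2/\sqrt s\rfloor$ and $n=\lfloor d/5\rfloor$. If $c$ is small and $d/\Lambda$ is large, Proposition A.1 gives $\rho(S)\le n$ for all $S\in\{0,\dots,M\}^{s\times s}$. By Proposition 1 and padding, the matrices $S+nT^2J$ are distinct raw traces of width $d$. Hence $D^{\rm real}\ge(M+1)^{s^2}$.

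For the upper bound, let $\mathcal B$ be the unit ball of $\nu$. It is the convex hull of at most $4^s$ points of Euclidean length $s$, so $\mathbb E\sup_{Y\in\mathcal B}\langle G,Y\rangle\le2s^{3/2}$. By (F4), $\operatorname{vol}(\mathcal B)^{1/s^2}\le C/\sqrt s$.

Every raw trace lies in $dT^2\mathcal B$. By Lemma A.2, the disjoint open unit cubes centered at the traces lie in $(dT^2+8\sqrt s)\mathcal B$. Comparing volumes proves (5).

With one region and full alphabets, the envelope is

$$D^{\rm cap}=\min\{(T+1)^{2sd},\ N_0^{s^2}\},$$

where $N_0$ is the number of raw dot products. Every integer in $[0,(d-1)T^2]$ is such a product, so $(d-1)T^2\le N_0\le dT^2+1$. For $d\ge C\Lambda$ we have $2d\log(T+1)\ge s\log(dT^2+1)$, so the second term is the minimum. Taking logarithms gives the stated ratio. □

### A.5 Token-independent synthesis

**Lemma A.6 (Flat real factorization).** If a real matrix $S$ has rank at most $r$ and $\gamma_2(S)\le\gamma$, then $S=FG^\top$, where $F,G$ have $3r$ columns and entries at most $C\sqrt{\gamma/r}$ in absolute value.

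*Proof.* Write $S_{ij}=\langle x_i,y_j\rangle$ with all lengths at most $\sqrt\gamma$. Project the $y_j$ onto the span of the $x_i$, and then project the $x_i$ onto the span of the new $y_j$. Inner products are unchanged, and both families now span one space of dimension $\operatorname{rank}S$.

By (F5) and a union bound, there is an orthogonal decomposition $\mathbb R^{3r}=E_0\oplus E_1\oplus E_2$ into $r$-dimensional spaces such that the inequality in (F5) holds on both $E_0\oplus E_1$ and $E_0\oplus E_2$. Place the $x_i$ and $y_j$ in $E_0$.

The projection of $[-1,1]^{3r}$ onto $E_0\oplus E_2$ has support function $\|\cdot\|_1$ on that space, so it contains a ball of radius $c\sqrt r$. Hence there are $f_i\in x_i+E_1$ with $\|f_i\|_\infty\le C\sqrt{\gamma/r}$. Likewise there are $g_j\in y_j+E_2$ with the same bound. Orthogonality gives $\langle f_i,g_j\rangle=S_{ij}$. □

**Lemma A.7 (After Hambardzumyan et al., 2025).** Let $r,M\ge1$. An integer matrix $S$ of rank at most $r$ with $\|S\|_\infty\le M$ has $\rho(S)\le Cr\log(2rM)\lceil M/T\rceil$.

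*Proof.* Take a maximal family of columns with distinct subset sums, and let $t$ be its size. A vector in the column space is determined by at most $r$ fixed coordinates. Thus $2^t\le(2tM+1)^r$, which gives $t\le Cr\log(2rM)$. By maximality, every column is a combination of the family with coefficients in $\{-1,0,1\}$. Apply Lemma A.1. □

*Proof of Theorem 4.* The lower bound is immediate.

For the upper bound, first let $S$ be any integer matrix of rank at most $r$ with $\gamma_2(S)\le\gamma$. Take $F,G$ from Lemma A.6, and round their entries toward zero to obtain $F_0,G_0$. Lemma A.1 gives

$$\rho(F_0G_0^\top)\le3r\big\lceil C\sqrt{\gamma/r}\,/T\big\rceil^2\le C(r+\gamma/T^2).$$

The remainder

$$S-F_0G_0^\top=(F-F_0)G^\top+F_0(G-G_0)^\top$$

is an integer matrix of rank at most $4r$. The rows of $F-F_0$ and $G-G_0$ have length at most $\sqrt{3r}$, and the rows of $G$ and $F_0$ have length at most $C\sqrt\gamma$. The remainder therefore has $\gamma_2$-norm at most $C\sqrt{r\gamma}$.

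Start with $\gamma=\nu(S)$, repeat this step $j\ge2$ times, and put $\theta=2^{-j}$. After $i\le j$ steps the remainder has rank at most $4^ir$ and $\gamma_2$-norm at most

$$C_j\,r^{1-2^{-i}}\gamma^{2^{-i}}\le C_j(r+\gamma).$$

With $x=\mu(S)+r+1$, the subtracted matrices have total cost at most $C_jx$. The final remainder has entries bounded by $M=C_j\,r(xT^2)^\theta$. By Lemma A.7, and since $\theta\le1/4$, its cost is at most

$$C_j\,r\log(xT)\big(1+rx^\theta T^{2\theta-1}\big)\le C_j\big(r\log2T+r^2x^{2\theta}\big).$$

Young's inequality gives $r^2x^{2\theta}\le x+r^{2/(1-2\theta)}$. Choose $j$ so that $2/(1-2\theta)\le2+\varepsilon$, and use $w\le4\rho$. This proves (6). □
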